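# On grid refinement and the training dynamics of KANs

Claude

*Autonomous unpublished manuscript*

## Abstract

The activations of a Kolmogorov-Arnold Network (KAN) are splines, and their grid is usually treated as a discretization parameter that can be refined at will. For a single layer, this view is supported by the grid-independent Hessian bound of Wang, Siegel, Liu and Hou. We ask whether it survives composition: does the training trajectory of a two-layer KAN converge as the grid is refined?

For networks $\sum_q\phi_q(\psi_q(x))$ with one input, of any width and any spline degree $k\ge3$, the answer depends on whether $\phi_q'(\psi_q)^2|\psi_q'|$ exceeds $4$. If it does so everywhere at initialization, gradient flow converges in $C^2$ on a grid-independent time interval, for every smooth target. This happens although the Hessian has negative eigenvalues of the order of the grid size. If the quantity is below $4$ somewhere, then for nondegenerate initializations and generic smooth targets, refinement makes the curvature of the activations unbounded on every time interval, however short. With several inputs, we prove convergence when each hidden node has two monotone incoming activations, and curvature blow-up at extrema of hidden nodes in dimension at most three.

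## 1 Introduction

KANs [1] place a trainable spline on every edge of a network. Their accuracy is increased by grid extension, in which the current activations are transferred to a finer grid and training continues. This practice suggests that training on a fine grid approximates a training process on functions, so that two fine grids should produce nearly the same activations.

Wang, Siegel, Liu and Hou [2, Theorem 4.1] analyzed the least squares Hessian of one KAN layer. Apart from a fixed number of null directions, its condition number is bounded independently of the grid size $G$. They deduced that such a layer learns all frequencies at comparable rates, and they left the training of deeper KANs open.

With two layers, the Hessian acquires a term that pairs a perturbation of an inner activation with the *derivative* of a perturbation of an outer one. This term is proportional to the residual, so neither the Gauss-Newton matrix nor the tangent kernel contains it. With one input it is indefinite and larger than the other terms by a factor of order $G$. The usual stability estimate then allows perturbations to grow like $e^{cGt}$.

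In this article, we determine when this term destroys the fine-grid limit. As the inner layer learns, the data slide across the outer grid, and the unstable directions of the Hessian rotate at a speed that is also of order $G$. The competition between growth and rotation has an exact threshold, which does not depend on the target, the data density, the width or the spline degree.

**Our contribution.** We study gradient flow on all spline coefficients of a two-layer KAN of fixed width.

- For one input, we prove convergence under grid refinement when $\phi_q'(\psi_q)^2|\psi_q'|>4$ at every hidden node. The main tool is an exactly conserved energy for two B-spline grids sliding past each other.
- We show that the constant $4$ is sharp. Below it, refinement produces unbounded curvature in arbitrarily short time for generic smooth targets.
- For several inputs, we show that two monotone incoming activations per node suffice for convergence. In dimension at most three, an interior extremum of a hidden node generically prevents it.

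## 2 Prior Work

The closest result is the single-layer analysis in [2]. Gao and Tan [3] and Wang et al. [4] prove optimization guarantees for wide two-layer KANs with a fixed basis. Southworth et al. [5] construct nested spline hierarchies for multilevel training and analyze how the basis preconditions gradient descent. Bagrow [6] documents high-curvature oscillations in trained activations, reports unstable training on fine grids, and proposes a curvature penalty. We are not aware of an earlier theorem deciding whether the nonlinear training trajectory has a fine-grid limit, or of an earlier appearance of the threshold.

Several of our tools are classical. We use the local theory of symmetrizable hyperbolic systems [7, 8], and Strang's method [9] of deducing nonlinear convergence from linearized stability and a corrected approximate solution. The instability of non-hyperbolic Cauchy problems goes back to Hadamard; see [10] for nonlinear systems. Our nonexistence proof uses a Carleman estimate of Calderón's type [11], which we prove in the form needed. Stabilization by rotation is familiar from the rotating saddle trap [12].

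Well-posedness of a limiting equation does not by itself give stability of the spline dynamics. Aliasing between moving particles and a fixed grid is a known source of instability in plasma simulation [13]. Lemma A.2 shows that for B-splines it causes no instability anywhere above the threshold.

## 3 A Sharp Threshold for One Input

### 3.1 Review of the architecture and its training

**KAN architecture.** Let $B$ be the centered cardinal B-spline of degree $k\ge3$, so that $\hat B(\xi)=\operatorname{sinc}(\xi/2)^{k+1}$, where $\operatorname{sinc}x=\sin x/x$. Put $B_i(x)=B(x/h-i)$ for $i\in\mathbb Z$. The mesh width $h$ corresponds to a grid size $G\asymp1/h$ on a bounded range. A KAN of shape $[d,W,1]$ computes
$$f(x)=\sum_{q=1}^W\phi_q(\psi_q(x)),\qquad \psi_q(x)=\sum_{j=1}^d\psi_{qj}(x_j),$$
where every activation is a linear combination of the $B_i$. As in the Hessian analysis of [2], we omit the SiLU term and keep the grid fixed during training. We write $\theta$ for the coefficients and $\Theta=(\psi_{qj},\phi_q)$ for the activations.

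**Gradient flow.** Let $y\in C^\infty(\mathbb R^d)$ be the target and $\rho\in C_c^\infty(\mathbb R^d)$ a nonnegative data density. For $d=1$ we assume $\{\rho>0\}=(-1,1)$. We train by
$$\dot\theta=-h^{-1}\nabla\mathcal L(\theta),\qquad \mathcal L=\frac12\int\rho\,(f-y)^2\,dx. \tag{1}$$
The factor $h^{-1}$ fixes the unit of time so that a single layer learns at a rate of order one.

Set $g=\rho(f-y)$ and $Qu=h^{-1}\sum_iB_i\int B_iu$. In terms of the activations $\Theta^h$, equation (1) reads $\partial_t\Theta^h=QV(\Theta^h)$, where
$$V(\Theta)_{\psi_{qj}}=-\int g\,\phi_q'(\psi_q)\,dx_{-j},\qquad V(\Theta)_{\phi_q}=-(\psi_q)_*(g\,dx). \tag{2}$$
The integral is over all variables except $x_j$, and $(\psi_q)_*$ denotes the pushforward of a measure.

**Grid refinement.** Fix smooth activations $\Theta^0$ whose derivatives of every positive order are bounded on $\mathbb R$, and let $f^0$ be the function they compute. On each grid we start from $\Theta^h(0)=Q\Theta^0$. We measure the curvature reached by time $T$ by
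$$\Gamma_h(T)=\sup_{0\le t\le T}\|(\Theta^h(t))''\|_\infty .$$

### 3.2 The limiting equation

As $h\to0$, the formal limit of (1) is
$$\partial_t\Theta=V(\Theta),\qquad\Theta(0)=\Theta^0. \tag{3}$$
Let $d=1$ and suppose that no $\psi_q'$ vanishes on $[-1,1]$. The symmetry $(\psi,\phi)\mapsto(-\psi,\phi(-\cdot))$ lets us assume $\psi_q'>0$. For $U_q=(\psi_q,\phi_q\circ\psi_q)$, the chain rule turns (3) into
$$\partial_tU_q=-g\,F(\partial_xU_q),\qquad F(p,m)=\Big(\frac mp,\ \frac1p+\frac{m^2}{p^2}\Big). \tag{4}$$
With $a=m/p=\phi_q'(\psi_q)$, the matrix $DF$ has trace $a/p$ and determinant $p^{-3}$. Its eigenvalues are therefore
$$\frac12\Big(\frac ap\pm\sqrt{\frac{a^2p-4}{p^3}}\Big). \tag{5}$$
This leads us to define
$$\kappa_q(x)=\phi_q'(\psi_q(x))^2\,|\psi_q'(x)| .$$
Wherever $g\ne0$, the equation of node $q$ is hyperbolic if $\kappa_q>4$ and elliptic if $\kappa_q<4$.

### 3.3 Convergence and curvature blow-up

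The next two theorems show that the same threshold governs the B-spline dynamics. All proofs are in Appendix A.

**Theorem 3.1.** *Let $d=1$, and suppose that initially $\kappa_q>4$ on $[-1,1]$ for every $q$. For every smooth target there is a $T>0$ such that (3) has a smooth solution on $[0,T]$ along which these inequalities persist. For any such $T$ and all small $h$,*
$$\sup_{t\le T}\|\Theta^h-\Theta\|_\infty\le Ch^2,\qquad \sup_{t\le T}\|(\Theta^h-\Theta)''\|_\infty\le Ch^{1/2},$$
*where $C$ does not depend on $h$.*

A set of targets is *residual* if it contains a countable intersection of dense open subsets of $C^\infty(\mathbb R)$. Such a set is dense.

**Theorem 3.2.** *Let $d=1$, and suppose that initially no $\psi_q'$ vanishes on $[-1,1]$. Suppose that at some $x_0\in(-1,1)$ none of the initial values $\kappa_q(x_0)$ equals $4$, and at least one is less than $4$. Then, for a residual set of targets,*
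$$\lim_{h\to0}\Gamma_h(T)=\infty\qquad\text{for every }T>0 .$$

Thus a single node below the threshold is enough, whatever the width. The blow-up requires neither noise nor undersampling.

**Remark 3.3.** Theorem 3.1 does not come from a lower bound on the Hessian. Whenever $g\not\equiv0$, the least eigenvalue of $h^{-1}\nabla^2\mathcal L$ along the trajectory is at most $-c/h$ for small $h$ (see the end of Appendix A.3). Below the threshold, (5) gives the frozen-coefficient growth rate $\frac12|g\xi|\sqrt{(4-\kappa_q)/p^3}$ at frequency $\xi$. In this regime, higher frequencies are amplified faster.

**Remark 3.4.** Replacing $(\psi_q,\phi_q)$ by $(\psi_q/\lambda,\phi_q(\lambda\,\cdot))$ preserves the network function and multiplies $\kappa_q$ by $\lambda$. Any initialization with nonvanishing slopes can therefore be moved above the threshold. For example, $\psi(x)=x/\lambda$ and $\phi(z)=\lambda z$ represent the identity for every $\lambda>0$. Theorem 3.1 applies when $\lambda>4$, and Theorem 3.2 applies when $\lambda<4$.

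## 4 Extrema and Several Inputs

We next remove the monotonicity assumption. At an extremum of a hidden node, the pushforward in (2) has a singular density. This forces blow-up in dimensions one, two and three.

**Theorem 4.1.** *Let $d\le3$. Suppose that some $\psi_q^0$ has a local extremum at a point $x_0$ with $\rho(x_0)>0$, and has no other critical point in $\operatorname{supp}\rho$ with the same value. If $y(x_0)\ne f^0(x_0)$, then $\Gamma_h(T)\to\infty$ as $h\to0$, for every $T>0$.*

For $d=1$, call an initialization *nondegenerate* if two conditions hold. First, the critical points of each $\psi_q^0$ in $[-1,1]$ are interior, nondegenerate and have distinct values. Second, no $\kappa_q$ is identically $4$ on an interval.

**Corollary 4.2.** *Let $d=1$, let the initialization be nondegenerate, and put $\kappa_*=\min_q\min_{[-1,1]}\kappa_q$ at $t=0$. If $\kappa_*>4$, then for every smooth target the activations converge in $C^2$, uniformly on some time interval $[0,T]$. If $\kappa_*<4$, then for a residual set of targets $\Gamma_h(T)\to\infty$ for every $T>0$.*

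When a node has two monotone incoming activations, integration over the second variable restores the derivative lost in (2), and no condition on the size of the slopes is needed.

**Theorem 4.3.** *Let $d\ge2$. Suppose that for every $q$ there are two indices $j$ with $\inf|(\psi_{qj}^0)'|>0$. For every smooth target there are a $T>0$ and a solution $\Theta$ of (3) on $[0,T]$ such that $\sup_{t\le T}\|\Theta^h-\Theta\|_{W^{2,\infty}}\le Ch$ for all small $h$.*

## 5 Concluding Remarks

Whether the grid of a two-layer KAN behaves as a discretization parameter depends on how the initial function is divided between the layers. With one input, the dividing line is $\phi_q'(\psi_q)^2|\psi_q'|=4$.

Our results concern gradient flow on the population loss, and the convergence statements are local in time. The blow-up statements concern the activations. They do not prevent the loss from decreasing, and they leave open a limit in a weaker topology. We have not tested how much of the oscillation reported in [2, 6] is due to these mechanisms. The case $\kappa_*=4$, greater depth, and adaptive optimizers also remain open.

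## References

[1] Z. Liu, Y. Wang, S. Vaidya, F. Ruehle, J. Halverson, M. Soljačić, T. Y. Hou, M. Tegmark. KAN: Kolmogorov-Arnold networks. arXiv:2404.19756.

[2] Y. Wang, J. W. Siegel, Z. Liu, T. Y. Hou. On the expressiveness and spectral bias of KANs. ICLR 2025. arXiv:2410.01803.

[3] Y. Gao, V. Y. F. Tan. On the convergence of (stochastic) gradient descent for Kolmogorov-Arnold networks. arXiv:2410.08041.

[4] P. Wang, J. Zhou, P. Liznerski, M. Kloft. Optimization, generalization and differential privacy bounds for gradient descent on Kolmogorov-Arnold networks. arXiv:2601.22409.

[5] B. S. Southworth, J. A. Actor, G. Harper, E. C. Cyr. Multilevel training for Kolmogorov Arnold networks. arXiv:2603.04827.

[6] J. Bagrow. KANs need curvature: penalties for compositional smoothness. arXiv:2605.02190.

[7] T. Kato. The Cauchy problem for quasi-linear symmetric hyperbolic systems. *Arch. Rational Mech. Anal.* 58, 1975.

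[8] M. E. Taylor. *Partial Differential Equations III*, Chapter 16. Springer.

[9] G. Strang. Accurate partial difference methods II. Non-linear problems. *Numer. Math.* 6, 1964.

[10] G. Métivier. Remarks on the well-posedness of the nonlinear Cauchy problem. *Contemp. Math.* 368, 2005.

[11] A. P. Calderón. Uniqueness in the Cauchy problem for partial differential equations. *Amer. J. Math.* 80, 1958.

[12] O. N. Kirillov, M. Levi. Rotating saddle trap as Foucault's pendulum. *Amer. J. Phys.* 84, 2016.

[13] A. B. Langdon. Effects of the spatial grid in simulation plasmas. *J. Comput. Phys.* 6, 1970.

## Appendix A: Proofs

Auxiliary notation is local to each subsection.

### A.1 Preliminaries

For coefficient vectors we use $\|e\|^2=h\sum_ie_i^2$ and the associated inner product. The spline $u$ with coefficients $e$ satisfies
$$\|u^{(j)}\|_2\le Ch^{-j}\|e\|,\qquad\|u^{(j)}\|_\infty\le Ch^{-j-1/2}\|e\|\qquad(0\le j\le3). \tag{6}$$
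Differentiating a spline takes differences of its coefficients, so $\|(Qu)^{(j)}\|_\infty\le\|u^{(j)}\|_\infty$ for $j\le3$. On cubic polynomials $Qu=u+\gamma h^2u''$, where $\gamma=(k+1)/12$. Since $Q$ is local, Taylor's formula gives
$$\|Qu-u-\gamma h^2u''\|_{W^{j,\infty}}=O(h^{4-j})\qquad(0\le j\le3) \tag{7}$$
for smooth $u$ with bounded derivatives. It also gives $\|Qu-u\|_{W^{2,\infty}}\le Ch\|u'\|_{W^{2,\infty}}$.

The vector field in (1) is locally Lipschitz, and on bounded sets only finitely many of its components are nonzero. Since $\frac d{dt}\mathcal L=-\|\dot\theta\|^2$, we have
$$\|\theta(t)-\theta(t')\|^2\le|t-t'|\,\mathcal L(\theta(0)). \tag{8}$$
In particular, the flow exists for all time.

**Lemma A.1.** *If $\liminf_{h\to0}\Gamma_h(T)<\infty$, then (3) has a distributional solution $\Theta\in C([0,T];C^1_{\rm loc})$ with $\Theta''$ bounded.*

*Proof.* Take a sequence along which $\Gamma_h(T)$ is bounded. By (6), (8) and the interpolation inequality
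$$\|u\|_{W^{1,\infty}}\le C\big(\|u\|_2+\|u\|_2^{2/5}\|u''\|_\infty^{3/5}\big),$$
the maps $t\mapsto\Theta^h(t)$ are equicontinuous in $C^1$. By Arzelà-Ascoli, a subsequence converges in $C([0,T];C^1_{\rm loc})$. The operator $Q$ is symmetric, and $Qu\to u$ uniformly for test functions $u$. We can therefore pass to the limit in the weak form of $\partial_t\Theta^h=QV(\Theta^h)$. ∎

### A.2 A conserved energy for two sliding grids

For $p>0$ let $K(\zeta)=\int B(\xi)B(\zeta+p\xi)\,d\xi$, so that $\hat K(\xi)=\hat B(p\xi)\hat B(\xi)$. Take two copies of $\mathbb Z$, with inner indices $i$ and outer indices $l$. For an offset $\tau\in\mathbb R$ define the phases
$$z_i=pi+\tau,\qquad x_l=(l-\tau)/p .$$
Let $H$ be the symmetric matrix whose only nonzero entries are $H_{il}=H_{li}=\sqrt p\,K'(z_i-l)$.

**Lemma A.2.** *For $p>0$ and $|\varepsilon|\le\frac12$ there are a function $\sigma$ and $1$-periodic functions $X_j,Y_j$ $(j\in\mathbb Z)$ such that the matrix*
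$$S_{il}=S_{li}=\sqrt p\,\sigma(z_i-l),\quad S_{ii'}=\delta_{ii'}+\varepsilon X_{i'-i}(z_i),\quad S_{ll'}=\delta_{ll'}+\varepsilon Y_{l'-l}(x_l) \tag{9}$$
*is symmetric and satisfies, for every $\tau$,*
$$\partial_\tau S=\varepsilon(HS+SH),\qquad\|S-I\|_{\ell^2\to\ell^2}\le2|\varepsilon|. \tag{10}$$
*The functions $\sigma,X_j,Y_j$ and their first derivatives are jointly Lipschitz in their argument and in $(p,\varepsilon)$. For $p$ in a compact set, their sizes and local Lipschitz constants are $O(e^{-c|\zeta|})$ for $\sigma(\zeta)$, and $O(e^{-c|j|})$ for $X_j,Y_j$.*

*Proof.* **Step 1: reduction to a scalar equation.** Write $(h_1,h_2)=(p,1)$, and index the two grids by $z\in\tau+h_1\mathbb Z$ and $w\in h_2\mathbb Z$. For a function $u$ put $[u]_{zw}=\sqrt{h_1h_2}\,u(z-w)$. We seek
$$S=\begin{pmatrix}I+\varepsilon X&[\sigma]\\ [\sigma]^T&I+\varepsilon Y\end{pmatrix}$$
with $\sigma$ real and even. The differential equation in (10) becomes
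$$\partial_\tau X=[K'][\sigma]^T+[\sigma][K']^T,\qquad\partial_\tau Y=[K']^T[\sigma]+[\sigma]^T[K'], \tag{11}$$
$$[\sigma']=2\varepsilon[K']+\varepsilon^2\big(X[K']+[K']Y\big). \tag{12}$$

Let $s=\hat\sigma$, which will be $O(\langle\xi\rangle^{-2})$, where $\langle\xi\rangle=1+|\xi|$. Define
$$r(\xi)=\xi\hat K(\xi),\qquad m(\xi,\eta)=\frac{r(\xi)s(\eta)-r(\eta)s(\xi)}{\xi-\eta},$$
and, for $a\in\{h_1,h_2\}$,
$$N_a(z,\tilde z)=\frac1{2\pi}\sum_{\omega\in(2\pi/a)\mathbb Z\setminus\{0\}}\int m(\eta+\omega,\eta)\,e^{i(\eta+\omega)z-i\eta\tilde z}\,d\eta .$$
This kernel is real, symmetric, and invariant under translating both arguments by $a$. Poisson summation gives
$$(\partial_z+\partial_{\tilde z})N_a=a\sum_{w\in a\mathbb Z}\big(K'(z-w)\sigma(\tilde z-w)+\sigma(z-w)K'(\tilde z-w)\big). \tag{13}$$
Indeed, the $\omega$-th Fourier term on the right has symbol $i\big(r(\eta+\omega)s(\eta)-r(\eta)s(\eta+\omega)\big)$, which vanishes for $\omega=0$. Thus $N_a$ is the periodic primitive of mean zero, along each diagonal line, of the right side of (13). Since $K'$ is odd, (11) is solved by
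$$X_{z\tilde z}=h_1N_{h_2}(z,\tilde z),\qquad Y_{w\tilde w}=h_2N_{h_1}(w-\tau,\tilde w-\tau).$$
These have the form (9), with $X_j(z)=pN_1(z,z+pj)$ and $Y_j(x)=N_p(px,px+j)$.

By periodicity, $X[K']=[F_1]$, where
$$F_1(\zeta)=h_1\sum_{\tilde z\in\zeta+h_1\mathbb Z}N_{h_2}(\zeta,\tilde z)K'(\tilde z). \tag{14}$$
A second Poisson summation gives $\hat F_1=i\xi\,T_1s$, with
$$T_1s(\xi)=\frac1\xi\sum_{\omega\in(2\pi/h_2)\mathbb Z\setminus\{0\}}\ \sum_{\nu\in(2\pi/h_1)\mathbb Z}r(\xi-\omega)\,m(\xi+\nu,\xi+\nu-\omega).$$
There is no singularity at $\xi=0$, because $r(-\omega)=0$. The function $T_1s$ is real and even, so $F_1$ is odd. Define $F_2$ and $T_2$ by exchanging $h_1$ and $h_2$. Then $([K']Y)_{zw}=-\sqrt{h_1h_2}\,F_2(w-z)=[F_2]_{zw}$. Hence (12) is equivalent to
$$s=2\varepsilon\hat K+\varepsilon^2Ts,\qquad T=T_1+T_2. \tag{15}$$

**Step 2: the aliasing estimate.** Put
$$\alpha(\xi)=\operatorname{sinc}^2(h_1\xi/2),\qquad\beta(\xi)=\operatorname{sinc}^2(h_2\xi/2),\qquad\mu=\min(\alpha,\beta).$$
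Then $\sum_\nu\alpha(\xi+\nu)=\sum_\omega\beta(\xi+\omega)=1$, with sums over the full dual lattices. Since $k\ge3$, we also have $|\hat K|\le\alpha^2\beta^2$. We claim that
$$|s|\le\mu\quad\Longrightarrow\quad|T_1s|\le\min(\alpha,2\beta)\,(1-\beta) \tag{16}$$
for all $h_1,h_2>0$, where in general $\hat K(\xi)=\hat B(h_1\xi)\hat B(h_2\xi)$.

The claim is invariant under a common dilation of the grids, so we take $h_2=2$ and $h_1=2b$. Then $\omega\in\pi\mathbb Z$, $|r|\le\alpha^2\beta^{3/2}$ and $|r|\le1/b$. Write
$$\xi_0=\xi,\qquad\xi_1=\xi-\omega,\qquad\xi_2=\xi+\nu,\qquad\xi_3=\xi+\nu-\omega,$$
and $\alpha_j=\alpha(\xi_j)$, $\beta_j=\beta(\xi_j)$. The function $\xi^2\beta(\xi)$ is unchanged by shifts $\omega$, and $\xi^2\alpha(\xi)$ is unchanged by shifts $\nu$. For $\omega\neq0$ we have $\beta_0+\beta_1\le1$ and $\beta_2+\beta_3\le1$. By definition,
$$|T_1s(\xi)|\le\sum_{\omega\ne0}\frac{|r(\xi_1)|J_\omega}{|\xi||\omega|},\qquad J_\omega=\sum_\nu\big(|r(\xi_2)|\mu(\xi_3)+|r(\xi_3)|\mu(\xi_2)\big).$$

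Using $|\xi|\le|\omega|+|\xi_1|$, Cauchy-Schwarz and $\sum_{\omega\ne0}\omega^{-2}=\frac13$, we first obtain
$$R:=\sum_{\omega\ne0}\frac{\beta_1|\xi|}{|\omega|}\le1-\beta_0+|\sin\xi|\sqrt{\frac{1-\beta_0}3}\le2(1-\beta_0). \tag{17}$$
The last step uses $\sin^2\xi\le3(1-\beta_0)$, which is clear for $|\xi|\ge\pi$. On $(-\pi,\pi)$, the function $(1-\beta_0)/\sin^2\xi=\sum_{\omega\ne0}(\xi-\omega)^{-2}$ is even and convex, so it is at least its value $\frac13$ at zero.

We now bound $J_\omega$ in two ways. Its two terms with $\nu=0$ satisfy
$$|r(\xi_0)|\beta_1\le|\xi_1|(\beta_0\beta_1)^{3/2},\qquad|r(\xi_1)|\beta_0\le|\xi_1|\beta_0\beta_1 .$$
For the other terms we use $\sum_{\nu\ne0}\alpha_3=1-\alpha_1\le b^2\xi_1^2/3$, which gives
$$\sum_{\nu\ne0}|r(\xi_3)|\le|\xi_1|(1-\alpha_1),\qquad\sum_{\nu\ne0}|r(\xi_2)|\alpha_3\le\frac{1-\alpha_1}b\le|\xi_1|\sqrt{\frac{1-\alpha_1}3}.$$
After multiplication by $\alpha_1^2$, each of these four bounds is at most $|\xi_1|/4$. Therefore $|r(\xi_1)|J_\omega\le\xi_1^2\beta_1^2=\xi^2\beta_0\beta_1$. By (17), $|T_1s|\le\beta_0R\le2\beta_0(1-\beta_0)$.

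For the second bound, $\omega=\xi_2-\xi_3$ gives
$$\alpha_2\beta_3=\alpha_0\frac{\xi^2}{\omega^2}\sin^2\xi_2\Big(\frac1{\xi_3}-\frac1{\xi_2}\Big)^2\le2\alpha_0\frac{\xi^2}{\omega^2}(\beta_2+\beta_3)\le2\alpha_0\frac{\xi^2}{\omega^2}.$$
Hence $J_\omega\le\sum_\nu\alpha_2\beta_3(\alpha_2+\alpha_3)\le4\alpha_0\xi^2/\omega^2$. Since $|r(\xi_1)|\le\beta_1$, we get $|T_1s|\le4\pi^{-2}\alpha_0R\le\alpha_0(1-\beta_0)$. This proves (16).

Adding (16) to its counterpart for $T_2$ shows that $|s|\le\mu$ implies $|Ts|\le3\mu(1-\alpha\beta)$. Also $|\hat K|\le\mu\alpha\beta$ and $\varepsilon^2\le\frac14$. The right side of (15) is therefore a contraction of the ball $\{|s|\le2|\varepsilon|\mu\}$ into itself, in the norm $\|s/\mu\|_\infty$. Its fixed point satisfies
$$s=2\varepsilon\sum_{j\ge0}\varepsilon^{2j}T^j\hat K,\qquad|s|\le2|\varepsilon|\mu\Big(\alpha\beta+\tfrac34(1-\alpha\beta)\Big). \tag{18}$$

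**Step 3: the norm bound.** In the same scaling, with $\alpha,\beta$ evaluated at $\eta$,
$$\sum_{\omega\ne0}|m(\eta+\omega,\eta)|\le\frac{2|\varepsilon|}\pi\,\alpha\,(1-\beta)\big(\sqrt{1-\beta}+\sqrt\beta\big)\le|\varepsilon|\,\alpha(1-\beta).$$
Together with (18) and $|\varepsilon|\le\frac12$, this yields
$$|s(\eta)|+|\varepsilon|\sum_{\omega\ne0}|m(\eta+\omega,\eta)|\le2|\varepsilon|\alpha(\eta). \tag{19}$$
The same inequality holds with $(\omega,\alpha)$ replaced by $(\nu,\beta)$.

For finitely supported $u,v$, let $\hat u(\eta)=\sqrt{h_1}\sum_zu_ze^{-i\eta z}$ and $\hat v(\eta)=\sqrt{h_2}\sum_wv_we^{-i\eta w}$. The Fourier formulas for $\sigma$ and $N_a$, and the symmetry of $m$, give
$$2|u^T[\sigma]v|\le\frac1{2\pi}\int|s|\big(|\hat u|^2+|\hat v|^2\big),\qquad|u^TXu|\le\frac1{2\pi}\int|\hat u|^2\sum_{\omega\ne0}|m(\eta+\omega,\eta)|,$$
and likewise for $Y$. By (19), the quadratic form of $S-I$ at $(u,v)$ has absolute value at most
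$$\frac{2|\varepsilon|}{2\pi}\int\big(\alpha|\hat u|^2+\beta|\hat v|^2\big)=2|\varepsilon|\Big(\sum u_z^2+\sum v_w^2\Big).$$
The equality follows from Parseval's identity and the periodicity of $|\hat u|$ and $|\hat v|$. This proves (10).

**Step 4: decay and dependence on parameters.** Let $s_j=T^j\hat K=\hat\sigma_j$, so that $|s_j|\le3^j\mu$. By (13) and (14), passing from $\sigma_j$ to $F_1+F_2$ enlarges the support by a bounded amount. Since $F_1+F_2$ is odd, its primitive $\sigma_{j+1}$ is again compactly supported. Thus $\sigma_j$ is supported in $|\zeta|\le C(j+1)$. Bernstein's inequality, applied to $(1+\xi^2)s_j$, gives
$$|s_j|+|s_j'|\le C(j+1)3^j\langle\xi\rangle^{-2}.$$

Differentiate a summand of $Ts_j$ in $p$, keeping the function $s_j$ fixed. The functions $r$, $\partial_pr$ and their $\xi$-derivatives are $O(\langle\xi\rangle^{-6})$. The lattice frequencies contribute at most a factor $C(|\omega|+|\nu|)\le C\langle\xi_1\rangle\langle\xi_2\rangle\langle\xi_3\rangle$. For $|\xi|\le1$ we write $r(\xi-\omega)/\xi=\int_0^1r'(t\xi-\omega)\,dt$. Each differentiated summand is then at most $C(j+1)3^j$ times
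$$\langle\xi\rangle^{-1}|\omega|^{-1}\langle\xi_1\rangle^{-5}\big(\langle\xi_2\rangle^{-5}+\langle\xi_3\rangle^{-5}\big),$$
and these quantities sum to $O(\langle\xi\rangle^{-2})$. The same estimate shows that $|Ts|\le C\|s\|_\infty\langle\xi\rangle^{-2}$ for bounded $s$.

We also have $\|Ts\|_\infty\le\frac4\pi\|s\|_\infty$, since in the scaling of Step 2, $|r(\xi_1)|/|\xi|\le\beta_1$ and $\sum_\nu(|r(\xi_2)|+|r(\xi_3)|)\le2$. Apply these bounds to
$$\partial_ps_{j+1}=T\partial_ps_j+(\partial_pT)s_j .$$
Induction gives $\|\partial_ps_j\|_\infty\le C(j+1)^23^j$, and one more application gives the same bound with an extra factor $\langle\xi\rangle^{-2}$. Since $3\varepsilon^2\le\frac34$, Fourier inversion and the support bound show that $\sigma$, $\partial_p\sigma$ and $\partial_\varepsilon\sigma$ are $O(e^{-c|\zeta|})$.

By (13), (14) and $\sigma'=2\varepsilon K'+\varepsilon^2(F_1+F_2)$, the same holds for $\sigma'$. So $\sigma$ is jointly Lipschitz with the stated decay. The same three formulas now give the assertion in turn for $X_j',Y_j'$, for $X_j,Y_j$, and for $\sigma'$. ∎

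### A.3 Proof of Theorem 3.1

Assume $\psi_q'>0$. As long as the activations stay uniformly close to those of the limit, the loss involves only neighborhoods of $[-1,1]$ and of $\psi_q^0([-1,1])$. We may therefore modify $\Theta^0$ elsewhere. The region $a^2p>4$ is convex in $(\log|a|,\log p)$, so we can arrange that the activations are affine near $\pm\infty$ and that $\inf_{\mathbb R}\kappa_q>4$.

**The smooth solution.** We use the following result [7; 8, §§16.1–16.2]. Consider a system $Z_t+A(x,t,Z)Z_x=b(x,t,Z)$ on a circle, with smooth coefficients and data. If there is a smooth positive definite matrix $S_0(x,t,Z)$ with $S_0A$ symmetric, then a unique smooth solution exists for a short time. For a linear system it exists on the whole time interval.

Adjoin to (4) the equations for $P_q=\partial_xU_q$:
$$\partial_tU_q=-gF(P_q),\qquad\partial_tP_q+g\,DF(P_q)\,\partial_xP_q=-g_xF(P_q).$$
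Here $g$ and $g_x$ are expressed through $x$, $U$ and $P$. By (5), $DF(P_q)$ has distinct real eigenvalues. The sum of $\ell\ell^T$ over its unit left eigenvectors $\ell$ is a smooth symmetrizer. All time derivatives vanish for $|x|\ge1$, so we may work on a circle. The difference $\partial_xU-P$ solves a homogeneous linear ODE and remains zero. This gives the smooth solution of (3).

**An approximate solution.** Let $\Theta_1$ solve
$$\partial_t\Theta_1=DV(\Theta)(\Theta_1+\gamma\Theta''),\qquad\Theta_1(0)=0 .$$
In the variables $U$, this is the linearization of (4) with a smooth source. Hence $\Theta_1$ is smooth and compactly supported in space on $[0,T]$. Put $\Theta^a=Q(\Theta+h^2\Theta_1)$, with coefficients $\theta^a$. By (7),
$$\Theta^a=\Theta+h^2(\Theta_1+\gamma\Theta'')+O(h^3)\quad\text{in }W^{1,\infty}.$$
The map $V$ is Lipschitz from $W^{1,\infty}$ to $L^\infty$ near $\Theta$, on activations with bounded second derivatives. Thus $V(\Theta^a)=\partial_t(\Theta+h^2\Theta_1)+O(h^3)$, with the error supported in a fixed compact set. Applying $Q$, we get
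$$\|\dot\theta^a+h^{-1}\nabla\mathcal L(\theta^a)\|\le Ch^3,\qquad\theta^a(0)=\theta(0). \tag{20}$$

**The error equation.** If a coefficient vector $e$ represents perturbations $(u_q,v_q)$ of $(\psi_q,\phi_q)$, then
$$\nabla^2\mathcal L[e,e]=\int\rho\Big(\sum_q\big(v_q(\psi_q)+\phi_q'(\psi_q)u_q\big)\Big)^2+\sum_q\int g\,\phi_q''(\psi_q)u_q^2+2\sum_q\int g\,v_q'(\psi_q)u_q . \tag{21}$$
At $\theta^a$ the first two terms are $O(\|e\|^2)$.

Suppose the base point moves from $\theta^a$ by a distance $\delta\le h^{5/2}$. By (6), the slopes $\psi_q'$ stay bounded below. The function $\phi_q''(\psi_q)$ changes by $O(h^{-5/2}\delta)$ in $L^\infty$, and $v_q'(\psi_q)$ changes by $O(h^{-5/2}\delta\|e\|)$ in $L^2$. The other factors contribute less. So (21) changes by $O(h^{-5/2}\delta\|e\|^2)$.

Now let $e=\theta-\theta^a$. By (20), as long as $\|e\|\le h^{5/2}$,
$$\|\dot e+\mathcal Ae\|\le C\|e\|+Ch^3, \tag{22}$$
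where $\mathcal A$ is the matrix of the last term of (21) at $\theta^a$. It is block diagonal in $q$, so we fix a node and drop the subscript.

Using the smooth solution, set $p=\psi'$, $\varepsilon=-1/(\phi'(\psi)\sqrt p)$, and
$$z_i=\psi(ih,t)/h,\qquad x_l=\psi^{-1}(lh,t)/h .$$
Then $\varepsilon^2=1/\kappa$, so $\sup|\varepsilon|<\frac12$. Also $\dot z_i=-g\phi'(\psi)/h$, evaluated at $ih$. The matrix $\mathcal A$ is symmetric, couples only inner with outer indices, and has $O(1)$ nonzero entries per row. Taylor expansion at $ih$ gives
$$\mathcal A_{il}=\frac1h\int g^aB_i\,B_l'(\psi^a)\,dx=\frac{g(ih)}hK'(z_i-l)+O(1)=\varepsilon\dot z_i\sqrt p\,K'(z_i-l)+O(1), \tag{23}$$
with $p$ and $\varepsilon$ evaluated at $ih$.

**The energy.** Assign to the index $i$ the position $ih$, and to $l$ the position $hx_l$. Define $S^h(t)$ by (9), using the phases above and evaluating $(p,\varepsilon)$ at the position of the row index.

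Fix a position $x_*$. Replacing $\psi$ by its tangent line at $x_*$, and $(p,\varepsilon)$ by their values there, gives the setting of Lemma A.2. We let its offset move with velocity $\dot\tau=\partial_t\psi(x_*)/h$. At distance at most $nh$ from $x_*$, with $n\ge1$, the true and frozen quantities differ as follows:

- the phases differ by $O(hn^2)$;
- the parameters $(p,\varepsilon)$ differ by $O(hn)$, and their time derivatives are $O(1)$;
- the phase velocities, which are $O(1/h)$, differ by $O(n)$.

For the frozen quantities, $\dot S-\mathcal AS-S\mathcal A$ equals $\dot\tau\big(\partial_\tau S-\varepsilon HS-\varepsilon SH\big)=0$. Take $x_*$ to be the position of a row. By (23) and the Lipschitz bounds in Lemma A.2, an entry of $\dot S^h-\mathcal AS^h-S^h\mathcal A$ at distance $nh$ from the diagonal is $O((1+n)^2e^{-cn})$. Schur's test gives
$$\|\dot S^h-\mathcal AS^h-S^h\mathcal A\|\le C,\qquad\|S^h\|\le C. \tag{24}$$

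For positivity, take a smooth partition $\sum_m\chi_m^2=1$ at spatial scale $h^{3/4}$. Exponential decay of the entries gives
$$\langle S^he,e\rangle=\sum_m\langle S^h\chi_me,\chi_me\rangle+O(h^{1/4})\|e\|^2 .$$
On the support of each $\chi_m$ we have $n=O(h^{-1/4})$, so $S^h$ differs from a frozen matrix by $O(h^{1/2})$ in norm. By (10), for small $h$,
$$\langle S^he,e\rangle\ge\big(1-2\sup|\varepsilon|-O(h^{1/4})\big)\|e\|^2\ge c\|e\|^2 .$$

Let $E$ be the sum of these energies over the nodes. By (22) and (24), $\dot E\le CE+Ch^6$ as long as $\|e\|\le h^{5/2}$. Since $E(0)=0$, Gronwall's inequality gives $\|e\|\le Ch^3$. For small $h$ this is less than $h^{5/2}$, so the bound holds on all of $[0,T]$. The theorem now follows from (6) and from $\|\Theta^a-\Theta\|_{W^{2,\infty}}=O(h^2)$. ∎

To verify Remark 3.3, note that $\sum_l(l-z)K'(z-l)=1$, because B-splines reproduce linear functions. If $g\not\equiv0$, some entry (23) therefore has size at least $c/h$. The corresponding $2\times2$ principal submatrix of $\mathcal A$ has zero diagonal, and so has an eigenvalue at most $-c/h$. Along the trajectory, $h^{-1}\nabla^2\mathcal L-\mathcal A$ is bounded.

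### A.4 Proof of Theorem 3.2

Take $x_0$ as the origin in (4). Let $\mathcal Y_n$ be the set of targets for which (4), with the given initial data, has a $C^1$ solution on $[-\frac1n,\frac1n]\times[0,\frac1n]$ such that $\partial_x\psi_q\ge\frac1n$ and $\partial_xU$ is $n$-Lipschitz. By Arzelà-Ascoli, $\mathcal Y_n$ is closed.

If $\liminf\Gamma_h(T)<\infty$ for some $T$, then $y$ belongs to some $\mathcal Y_n$. Indeed, the solution in Lemma A.1 has monotone inner activations for a short time, so it solves (4). Both $\partial_xU$ and $\partial_tU=-gF(\partial_xU)$ are Lipschitz in $x$, so $\partial_xU$ is Lipschitz in $(x,t)$. It therefore suffices to show that $\mathcal Y_n$ has empty interior.

**The difference of two solutions.** Suppose that $y$ is an interior point. After a small perturbation, $y(0)\ne f^0(0)$. For large $\omega$, the target
$$\tilde y=y+\delta\cos\omega x,\qquad\delta=e^{-\sqrt\omega},$$
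also lies in $\mathcal Y_n$. Let $U,\tilde U$ be corresponding solutions. Their difference $Z=\tilde U-U$ vanishes at $t=0$ and satisfies
$$\partial_tZ_q+A_q\partial_xZ_q=O(|Z|)+\delta\rho F(\partial_x\tilde U_q)\cos\omega x,\qquad A_q=g\int_0^1DF(\partial_xU_q+s\,\partial_xZ_q)\,ds .$$
The matrices $A_q$ are Lipschitz uniformly in $\omega$. At the origin they do not depend on $\omega$, and by (5) each has distinct eigenvalues. We diagonalize them with Lipschitz left eigenvectors on a fixed neighborhood. This gives components $w_1,\dots,w_{2W}$ with $|w|\asymp|Z|$ and
$$(\partial_t+\lambda_j\partial_x)w_j=O(|w|)+\delta c_j\cos\omega x. \tag{25}$$

The functions $\lambda_j,c_j$ are uniformly Lipschitz, and their values at the origin do not depend on $\omega$. Each $\lambda_j$ is either real or has imaginary part bounded away from zero. Using a node with $\kappa_q<4$, we may assume that $\lambda_0:=\lambda_1(0,0)$ has negative imaginary part. Moreover $c_1(0,0)\ne0$, because the nonzero real vector $F$ cannot be annihilated by both of two conjugate left eigenvectors.

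**A Carleman estimate.** For a large parameter $M$, put
$$s=t+x^2,\qquad\Phi=-s+\tfrac12Ms^2,\qquad D=\{t\ge0,\ s\le\tfrac1{2M}\}.$$
On $D$ we have $-s\le\Phi\le-\frac34s$. In the rest of this proof, norms are in $L^2(D)$, and $C$ does not depend on $M$, $\tau$ or $\omega$. Let $L=\partial_t+\lambda\partial_x$ be one of the operators in (25). We claim that, for large $M$ and $\tau\ge\tau_0(M)$,
$$M\tau\|e^{\tau\Phi}u\|^2\le C\|e^{\tau\Phi}Lu\|^2 \tag{26}$$
for every Lipschitz $u$ vanishing on $\partial D$.

Put $v=e^{\tau\Phi}u$. If $\lambda$ is real, then $L\Phi\le-\frac14$. Hence $\operatorname{Re}\langle e^{\tau\Phi}Lu,v\rangle\ge(\tau/4-C)\|v\|^2$, which gives (26).

Otherwise write $L=X+iY$, with $X=\partial_t+(\operatorname{Re}\lambda)\partial_x$ and $Y=(\operatorname{Im}\lambda)\partial_x$. Then $e^{\tau\Phi}Lu=v_1+v_2$, where
$$v_1=Xv-i\tau(Y\Phi)v,\qquad v_2=iYv-\tau(X\Phi)v .$$
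Since $X$ and $Y$ are uniformly independent, $\|\nabla v\|\le C(\|v_1\|+\|v_2\|+\tau\|v\|)$. We integrate by parts, using the identity $2\operatorname{Im}(v_t\bar v_x)=\partial_t\operatorname{Im}(v\bar v_x)-\partial_x\operatorname{Im}(v\bar v_t)$, and obtain
$$2\operatorname{Re}\langle v_1,v_2\rangle\ge\tau\int(X^2\Phi+Y^2\Phi-C)|v|^2-C\|v\|\|\nabla v\| .$$
On $D$ we have $X^2\Phi+Y^2\Phi\ge M(Xs)^2-C\ge M/4-C$. Adding $\|v_1\|^2+\|v_2\|^2$ and absorbing the last term proves (26).

Let $\chi$ be a cutoff in $s$, equal to $1$ for $s\le\frac1{4M}$ and to $0$ for $s\ge\frac1{2M}$. Take $\tau=\frac12\omega\min(1,|\operatorname{Im}\lambda_0|)$. Apply (26) to each $\chi w_j$, sum over $j$, and absorb the terms $O(|w|)$. We have $\|e^{\tau\Phi}\|\le C\omega^{-3/4}$. For fixed $M$, the terms containing $\nabla\chi$ are exponentially small in $\omega$, and so are negligible compared with $\delta$ times any power of $\omega$. Thus, for large $\omega$,
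$$\|e^{\tau\Phi}\chi w\|\le CM^{-1/2}\delta\,\omega^{-5/4}. \tag{27}$$

**The contradiction.** Let $\Xi=\exp\big(i\omega(x-\lambda_0t)-\omega x^2\big)$. Then $|\Xi|\le e^{-2\tau s}$, and
$$|\Xi|+|\partial_t\Xi+\partial_x(\lambda_1\Xi)|\le C\big(1+\omega(|x|+t)\big)e^{-2\tau s}.$$
After multiplication by $e^{-\tau\Phi}$, the right side has norm at most $C\omega^{-1/4}$. Multiply the equation for $w_1$ by $\chi\Xi$ and integrate by parts. There is no boundary term, since $w=0$ at $t=0$. By (27),
$$\Big|\int_D\chi\,\Xi\,c_1\cos\omega x\Big|\le CM^{-1/2}\omega^{-3/2}$$
for large $\omega$. On the other hand, direct integration gives
$$\int_D\chi\,\Xi\,c_1\cos\omega x=\Big(\frac{\sqrt\pi\,c_1(0,0)}{2i\lambda_0}+o(1)\Big)\omega^{-3/2}.$$
These are incompatible when $M$ is large. ∎

### A.5 Proofs of Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* Suppose the conclusion fails, and take $\Theta$ from Lemma A.1. Assume that $x_0$ is a local maximum, with value $z_0$. Choose a cutoff $0\le\chi\le1$, equal to $1$ near $x_0$, on whose support $\psi_q^0\le z_0$ and $g$ stays away from zero for small $t$. For small $r>0$, equation (3) gives
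$$\phi_q^0-\phi_q(\cdot,r)=\mu_1+\mu_2,\qquad\mu_1=\int_0^r(\psi_q)_*(\chi g\,dx)\,dt,\quad\mu_2=\int_0^r(\psi_q)_*((1-\chi)g\,dx)\,dt .$$

On the support of $(1-\chi)\rho$, the gradient of $\psi_q$ is bounded away from zero near the level $z_0$, for small $t$. Using a partition of unity, we can locally take $\psi_q$ as one of the coordinates. Since $g$ and $\nabla\psi_q$ are Lipschitz in $x$, the measure $\mu_2$ has a density near $z_0$ with Lipschitz constant $O(r)$.

By (2), $|\psi_q(\cdot,t)-\psi_q^0|\le Ct$. For a large constant $C_1$, the measure $\mu_1$ therefore vanishes to the right of $z_0+C_1r$. Consider the window $|z-z_0|\le2C_1r$. Since $\phi_q''$ is bounded, the density of $\mu_1$ on this window is an affine function plus $O(r^2)$. It vanishes on a quarter of the window, so it is $O(r^2)$ throughout. The window thus has $|\mu_1|$-mass $O(r^3)$.

However, $\mu_1$ has one sign, and the ball $|x-x_0|\le\sqrt r$ is mapped into the window for every $t\le r$. The mass is therefore at least $cr^{1+d/2}$. For $d\le3$ this is a contradiction as $r\to0$. ∎

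*Proof of Corollary 4.2.* The case $\kappa_*>4$ is Theorem 3.1. Let $\kappa_*<4$. If some $\psi_q^0$ has a critical point in $[-1,1]$, then Theorem 4.1 applies to an open dense set of targets. Otherwise all inner slopes are nonzero, and some $\kappa_q$ is below $4$ on an interval. The sets $\{\kappa_{q'}=4\}$ are closed and nowhere dense, so this interval contains a point at which Theorem 3.2 applies. ∎

### A.6 Proof of Theorem 4.3

We show that, on a small $W^{3,\infty}$ ball around $\Theta^0$,
$$\|V(\Theta)\|_{W^{3,\infty}}\le C,\qquad\|V(\Theta)-V(\tilde\Theta)\|_{W^{2,\infty}}\le C\|\Theta-\tilde\Theta\|_{W^{2,\infty}}. \tag{28}$$
Fix a node, drop its subscript, and let its monotone indices be $1$ and $2$. Write $\psi=\sum_j\psi_j(x_j)$ and $\chi_j=\psi_j^{-1}$ for $j=1,2$. On the ball, $g$ and the $\chi_j$ have bounded derivatives of orders one to three. Their derivatives of order at most two depend Lipschitz continuously on $\Theta\in W^{2,\infty}$, and so do their compositions with the activations and their inverses.

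The outer component of $V$ at $z$ is
$$-\int g(\chi_1(z_1),\chi_2(z_2),x_3,\dots,x_d)\,\chi_1'(z_1)\chi_2'(z_2)\,dz_2\,dx_3\cdots dx_d,\qquad z_1=z-z_2-\sum_{j\ge3}\psi_j(x_j).$$
Each $z$-derivative can be placed on the integrand as either $\partial_{z_1}$ or $\partial_{z_2}$. The choice $\partial_{z_1}\partial_{z_2}$ involves at most two derivatives of each activation, and $\partial_{z_1}^2\partial_{z_2}$ involves at most three. This gives (28) for the outer component.

For the $j$-th inner component, choose $i\in\{1,2\}\setminus\{j\}$. After an integration by parts in $x_i$, its first derivative is
$$-\int\phi'(\psi)\Big(\partial_jg-\psi_j'\,\partial_i\big(g/\psi_i'\big)\Big)\,dx_{-j}.$$
One further $x_j$-derivative involves at most two derivatives of each activation, and two further derivatives involve at most three. This completes the proof of (28).

By (7), $Q\Theta^0\to\Theta^0$ in $W^{3,\infty}$. Since $Q$ is bounded on $W^{3,\infty}$, the first estimate in (28) keeps $\Theta^h$ in the ball up to a time $T$ independent of $h$. Using both estimates and the bound on $Q-I$ from Appendix A.1, we obtain
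$$\|\Theta^h(t)-\Theta^{h'}(t)\|_{W^{2,\infty}}\le C(h+h')+C\int_0^t\|\Theta^h-\Theta^{h'}\|_{W^{2,\infty}}\,dt' .$$
By Gronwall's inequality, $\Theta^h$ converges in $W^{2,\infty}$ at rate $h$, uniformly on $[0,T]$. By (28), the limit solves (3). ∎
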